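# A Square-Root Threshold for Least Squares with Free Break-Points

Claude

*Autonomous unpublished manuscript*

A Lipschitz regression function is estimated by least squares over all piecewise polynomials of degree $m\ge1$ with at most $p_n$ pieces, jumps being allowed. The design is a uniform sample, the errors are normal, $p_n\to\infty$ and $p_n\le n/(m+1)$. Entropy bounds suggest that $p_n$ may grow almost as fast as $n$. We prove that, with the customary placements of the break-points between observations, the estimator is $L^2$-consistent in probability if and only if $p_n=o(n^{1/2}(\log n)^{3/2-m})$. For $m\ge2$, the best placement raises this threshold by exactly one factor $\log n$.

*Mathematics Subject Classification:* 62G08, 62G20, 60G70.
*Keywords and Phrases:* consistency, least squares, segmented regression, spacings, uniform integrability.

## 1. Introduction and summary of results

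We observe $n$ independent copies of $(x,y)$, where

$$y=g_0(x)+\epsilon,$$

$x$ is uniform on $[0,1]$, $\epsilon$ is standard normal and independent of $x$, and $g_0$ is Lipschitz. Fix $m\ge1$. Let $\mathcal G_n$ consist of the functions that are polynomials of degree at most $m$ on each of at most $p_n$ intervals partitioning $[0,1]$. We assume throughout that

$$p_n\to\infty,\qquad p_n\le n/(m+1).\tag{1.1}$$

A least squares estimator $\hat g_n$ minimizes the residual sum of squares over $\mathcal G_n$. It is *consistent* if $\|\hat g_n-g_0\|\to0$ in probability, where $\|\cdot\|$ is the norm of $L^2[0,1]$.

VAN DE GEER (1986, Lemma 3.5.2) obtains consistency for classes of this form under two main conditions. One is $p_n=o(n/\log n)$, which controls the entropy. The other is uniform square integrability of the rescaled functions $g/(1+\|g\|)$. The full class $\mathcal G_n$ violates the second condition, because it contains $\delta^{-1/2}1_{[0,\delta]}$ for every $\delta\in(0,1)$. We determine exactly how much of the conclusion survives without it.

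Later work allows a nearly linear number of pieces in several neighbouring problems. For the error at the design points, necessary and sufficient conditions for consistency are in VAN DE GEER AND WEGKAMP (1996), and sharp rates for free knots on a grid are in SHEN, HAN AND HAN (2020). Truncated estimators are treated by GYÖRFI, KOHLER, KRZYŻAK AND WALK (2002). For a fixed partition into equal intervals, the empirical and theoretical norms are comparable when $p_n=o(n/\log n)$; see COHEN, DAVENPORT AND LEVIATAN (2013).

It is also known that badly spaced observations can spoil a polynomial fit. An example of Devroye (see GYÖRFI et al. (2002), Chapter 10) concerns the expected error. BINEV, COHEN, DAHMEN AND DEVORE (2007) show that optimal high-probability bounds fail for general distributions. The closest mechanism is that of JOSHI, VARDI AND SREBRO (2023), where small spacings produce spikes that make the $L^2$-error of a minimum-norm interpolating network diverge. Our estimator has far fewer parameters than observations, so the question is how often it *chooses* to spend a piece on a badly spaced group.

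The division of the observations into pieces is almost surely unique, and so are the fitted polynomials (Lemma 2.1). Each break-point can still be moved within the gap between two consecutive design points. We consider two ways of placing it.

- A *fixed rule* puts it at a fixed fraction $\kappa\in[0,1)$ of the gap, with intervals closed on the right. Thus $\kappa=0$ gives break-points at the observations and $\kappa=\frac12$ gives midpoints.
- The *span rule* gives the whole gap to the adjacent piece whose design points span the longer interval.

THEOREM 1.1 *Assume the model above and (1.1).*

*(i) If*
$$p_n=o\big(n^{1/2}(\log n)^{3/2-m}\big),$$
*then every least squares estimator is consistent. Otherwise no fixed rule gives a consistent estimator.*

*(ii) Let $m\ge2$. If*
$$p_n=o\big(n^{1/2}(\log n)^{5/2-m}\big),$$
*then the span rule gives a consistent estimator. Otherwise no least squares estimator is consistent.*

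The negative statements hold for each Lipschitz $g_0$, including $g_0=0$. For example, with about $n^{0.51}$ quadratic pieces the entropy condition holds with a polynomial margin, but every minimizer is inconsistent.

Theorem 1.1 follows, by passing to subsequences, from a more precise result. Put

$$\rho_n=p_n\,n^{-1/2}(\log n)^{m-3/2}.$$

We say that $X_n$ has *order at least* $a_n$ if $a_n/X_n=O_P(1)$.

THEOREM 1.2 *Under the same assumptions the following hold.*

*(i) If $p_n\le n^{2/5}$, every least squares estimator is consistent.*

*(ii) Suppose that*
$$n^{2/5}\le p_n\le n^\beta\quad\text{for some }\beta<1.\tag{1.2}$$
*Then $\|\hat g_n-g_0\|$ is $O_P(\rho_n)$ for every least squares estimator, and has order at least $\rho_n$ for a fixed rule. If $m\ge2$, it is $O_P(\rho_n/\log n)$ for the span rule, and has order at least $\rho_n/\log n$ for every least squares estimator.*

*(iii) There is an $\eta=\eta(m)>0$ such that, if $p_n\ge n^{1-\eta}$, then $\|\hat g_n-g_0\|\to\infty$ in probability for a fixed rule. If $m\ge2$, this holds for every least squares estimator.*

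The following heuristic explains $\rho_n$. About half of the pieces are spent on short bursts of noise, whose lengths range up to order $\log n$. About $p_n/\log n$ pieces therefore interpolate exactly $m+1$ observations, with errors of size $(\log n)^{1/2}$. Interpolation amplifies these errors by a factor with tail $t^{-1}(\log t)^{m-1}$. The largest factor is about $p_n(\log n)^{m-2}$, and it acts on an interval of length about $1/n$.

Section 2 contains the proof. Section 3 gives an expansion of the residual sum of squares, and shows that Theorem 1.1(ii) does not extend to $m=1$. Four auxiliary lemmas are proved in the Appendix.

## 2. Technical tools and proof

Write $p=p_n$ and

$$d=m+1,\quad \lambda=\log n,\quad v=\lceil C_0\lambda\rceil,\quad w=\lceil\lambda^8\rceil,\quad N=\lceil n^{0.65}\rceil,$$

where $C_0$ is a large constant. Positive constants $c,C$ may depend on $m,g_0,\beta,\kappa$ and change from line to line. We take $n$ large, and "whp" means with probability tending to one. Let $\bar F(t)=\mathbb P(\chi^2_d\ge t)$. Then $\bar F(t)\asymp t^{d/2-1}e^{-t/2}$ for $t\ge1$, and $\bar F(t-1)\le C\bar F(t)$ for all $t$. The same holds for other degrees of freedom.

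### 2.1. Blocks and gains

Number the observations so that $0=x_0<x_1<\dots<x_n<x_{n+1}=1$. A *block* is a set $B=\{a,\dots,b\}\subset\{1,\dots,n\}$, and its length is $|B|$. It is *minimal* if $|B|=d$. Let $\bar B=[x_{a-1},x_{b+1}]$, let $D_B$ be the length of $\bar B$, and let $B^+$ be the set of indices within distance $w$ of $B$.

The *shape* of $B$ is the configuration $(x_i)_{i\in B}$ after $\bar B$ has been rescaled to $[0,1]$. It is an ordered uniform sample, independent of the errors and of the design points outside $B$.

The letter $f$ always denotes a polynomial of degree at most $m$, and $|f|_B^2=\sum_{i\in B}f(x_i)^2$. Let $\Pi_B$ be the orthogonal projection of $\mathbb R^n$ onto the space $\mathcal P_B$ of vectors $(f(x_i)1_B(i))_i$. Let $\hat f_B$ be the least squares polynomial on $B$, put $h_B=\hat f_B-g_0$, and let $r_B$ be the residual vector when $g_0$ is fitted on $B$. Define $G(B)=|\Pi_B\epsilon|^2$ and the *gain*

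$$\Gamma(B)=\sum_{i\in B}\epsilon_i^2-\min_f\sum_{i\in B}(y_i-f(x_i))^2=\max_{h=f-g_0}\sum_{i\in B}\big(2\epsilon_ih(x_i)-h(x_i)^2\big).\tag{2.1}$$

This definition makes sense for any set of indices.

Let $V_k$ be the largest total gain of a partition into at most $k$ blocks. Least squares maximizes the gain with $k=p$. Cutting a block never lowers the gain. Moreover, if $S\subset B$ is a block with $|S|\le d$, then two extra cuts raise the gain by at least

$$\sum_{i\in S}(\epsilon_i-h_B(x_i))^2,\tag{2.2}$$

since we can interpolate on $S$ and keep $\hat f_B$ elsewhere. If $|S|=d+1$, three cuts do the same.

LEMMA 2.1 *Almost surely, $V_p$ is attained by a unique partition $\hat\pi$. It has $p$ blocks, each of length at least $d$.*

The interval on which $\hat g_n$ equals $\hat f_B$, for $B\in\hat\pi$, is the *cell* of $B$. It lies in $\bar B$ and contains the convex hull of the design points of $B$.

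Call the design *regular* if $\frac12\le n(x_j-x_i)/(j-i)\le2$ whenever $j-i\ge v/(4d)$. In that case $D_B\le C(|B|+\lambda)/n$ for all $B$. We write $\mathbb P^x$ and $\mathbb E^x$ for conditioning on a regular design.

LEMMA 2.2 *There is an event $\Omega$, of probability at least $1-n^{-5}$, on which the design is regular and the following hold uniformly over blocks.*

*(i) $G(B)\le C\lambda$ and $-C\lambda-2|r_B|^2\le\Gamma(B)\le C\lambda-\frac12|r_B|^2$. If $|B|\le4N$, then $\Gamma(B)=G(B)+o(1)$.*

*(ii) If $|B|\ge v$, then on $\bar B$ we have $|h_B|\le C(|B|/n+(\lambda/|B|)^{1/2})\le C$, and $h_B$ has Lipschitz constant at most $Cn/|B|$.*

*(iii) Let $|B|\ge w/2$, and let $S\subset B$ be a block with $|S|\le3v$. Replacing every $x_i$, $i\in S$, by $x_{\min S-1}$ in the last expression of (2.1) changes its value by $o(1)$. If also $|B|\le2N$, then $\Gamma(B\setminus S)=\Gamma(B)+o(1)$.*

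The *scale* of $B$ is the power of two $\ell$ with $\ell\le|B|<2\ell$. Its *type* is the set $Q=\{j\ell+1,\dots,(j+1)\ell\}$ containing $\min B$. Let $M(Q)$ be the maximum of $G$ over blocks of type $Q$, or zero if there are none. Let $M^*(W)$ be the maximum of $G$ over blocks contained in $W$.

The next bounds are polynomial versions of familiar estimates for Gaussian scan statistics. For the role of lengths of order $\log n$ in that setting, see SIEGMUND AND VENKATRAMAN (1995) and KABLUCHKO (2007).

LEMMA 2.3 *(i) For $|Q|=\ell$ and $t\ge1$, $\mathbb P^x(M(Q)\ge t)\le C\ell^2\bar F(t)$. If $\ell\ge v$, this probability is also at most $Ct^2\bar F(t)$.*

*(ii) For each $c_1>0$ there is a $c>0$ such that $\mathbb P^x(M^*(W)\ge t)\ge c\lambda^2\bar F(t)$ for all blocks $W$ of length $3v$ and all $t\ge c_1\lambda$.*

For $|I|\ge d$, define the amplification factor $K_I=\sup_{f\ne0}\sup_{\bar I}|f|/|f|_I$. For a minimal block with shape $\xi_1,\dots,\xi_d$, put

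$$\Lambda_I=\sum_i\prod_{j\ne i}|\xi_i-\xi_j|^{-1}.$$

Define $K_I^\circ$ and $\Lambda_I^\circ$ in the same way, with the convex hull of $(x_i)_{i\in I}$ in the role of $\bar I$. All four quantities depend only on the shape. For minimal blocks, Lagrange's formula gives $K_I\le\Lambda_I$ and $K_I^\circ\le\Lambda_I^\circ$.

LEMMA 2.4 *For $t\ge2$ we have $\mathbb P(\Lambda_I>t)\asymp t^{-1}(\log t)^{m-1}$ and, if $m\ge2$, $\mathbb P(\Lambda^\circ_I>t)\asymp t^{-1}(\log t)^{m-2}$. Uniformly in $|I|>d$, $\mathbb P(K_I>t)\le Ct^{-1-1/(2m)}$.*

### 2.2. The value of a cut

In this subsection we assume (1.2). Put $L=n/p$ and define $u$ by $L\lambda\bar F(u)=1$. Then

$$u=2\log L+d\log\lambda+O(1),\qquad c\lambda\le u\le(1.2+o(1))\lambda.\tag{2.3}$$

We show that a pair of cuts is worth about $u$. The upper bound must be accurate to $O_P(1)$, because an error of order $\log\log n$ would change the threshold.

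PROPOSITION 2.5 *(i) If $k-p$ is a fixed integer, then $V_k=ku/2+O_P(p)$ and $V_k-V_{k-2}\le u+O_P(1)$.*

*(ii) Whp, $V_{k+2}-V_k\ge u-C\sqrt\lambda$ for all $k\le2p$, and no partition attaining $V_p$ or $V_{p-3}$ has a block longer than $N$.*

PROOF: *Lower bound for $V_k$.* Take $\lfloor n/(3v)\rfloor$ disjoint blocks $W$ of length $3v$. Given the design, the variables $M^*(W)$ are independent. By Lemma 2.3(ii), for large $C$ the expected number with $M^*(W)\ge u-C$ is at least $2p$. So whp there are at least $p$ of them.

Cut out the maximizing block in $\lfloor(k-1-n/N)/2\rfloor$ of these. At most $n/N$ further cuts make all blocks no longer than $N$. Since $\lambda n/N=o(p)$, Lemma 2.2(i) gives

$$V_k\ge ku/2-Cp\quad\text{whp}.\tag{2.4}$$

*Truncation.* Let $a(\ell)=\min\{u,3\log^+(L/\ell)\}$ and $\Sigma=\sum_Q(M(Q)-a(|Q|))_+$. There are at most $2n/\ell$ types of scale $\ell$. By Lemma 2.3(i), the scales with $a(\ell)=u$ contribute to $\mathbb E^x\Sigma$ at most

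$$C\sum_\ell\frac n\ell\min(\ell,\lambda)^2\bar F(u)\le Cn\lambda\bar F(u)=Cp.$$

The other scales satisfy $\ell\ge L^{1/4}\ge v$. They contribute at most

$$C\sum_\ell\frac n\ell e^{-2a(\ell)/5}\le C\sum_\ell\frac n\ell\min(1,\ell/L)^{6/5}\le Cp.$$

Hence $\Sigma=O_P(p)$.

*A bound for all partitions.* Consider a partition $B_1,\dots,B_k$, numbered from left to right, with scales $\ell_j$ and types $Q_j$. Let $\ell_j^+$ and $\ell_j^-$ be the larger and smaller of $\ell_j,\ell_{j+1}$. Put

$$q_j=\lfloor\min\{G(B_j),a(\ell_j)\}\rfloor,\qquad\psi_j=\log^+(L/\ell_j^+),\qquad\theta=11/20.$$

We claim that whp, for all such partitions,

$$\theta\sum_jq_j+\tfrac14\sum_{j<k}\psi_j\le\theta ku/2+Cp.\tag{2.5}$$

Given sequences $(Q_j)$ and $(q_j)$ arise from some partition with probability at most $\prod_j\mathbb P^x(M(Q_j)\ge q_j)$. To see this, let $\tau_0=0$. Let $\tau_j$ be the smallest right end of a block of type $Q_j$ that lies to the right of $\tau_{j-1}$ and has $G\ge q_j$. These are stopping times for the errors, and all must be finite. Given the past at $\tau_{j-1}$, the probability that $\tau_j$ is finite is at most $\mathbb P^x(M(Q_j)\ge q_j)$.

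Given the scales, $Q_1$ is determined, and $Q_j$ leaves at most $4\max(1,\ell_j/\ell_{j+1})$ choices for $Q_{j+1}$. Also

$$\prod_{j<k}\max(1,\ell_j/\ell_{j+1})=(\ell_1/\ell_k)^{1/2}\prod_{j<k}(\ell_j^+/\ell_j^-)^{1/2}.$$

Define
$$\phi(\ell)=e^{-\ell/L}\max_{|Q|=\ell}\ \sum_{0\le q\le a(\ell)}e^{\theta q}\,\mathbb P^x(M(Q)\ge q).$$
Lemma 2.3(i) yields

$$\phi(\ell)\le C\min(\ell,\lambda)^2e^{\theta u}\bar F(u),\qquad\phi(\ell)\le Ce^{-\ell/L}\max(1,L/\ell)^{1/4}.\tag{2.6}$$

For the second inequality, the sum over $q$ is at most $Ce^{a(\ell)/12}$ if $\ell\ge v$, and at most $\lambda^CL^{1/10}$ if $\ell<v$.

Let $H$ be the symmetric matrix, indexed by scales, with

$$H(\ell,\ell')=\big(\phi(\ell)\phi(\ell')\,\ell/\ell'\big)^{1/2}\max(1,L/\ell)^{1/4},\qquad\ell\ge\ell'.$$

By (2.6), its squared Hilbert–Schmidt norm is at most

$$2\sum_\ell\ell\phi(\ell)\max(1,L/\ell)^{1/2}\ \sum_{\ell'}\frac{\phi(\ell')}{\ell'}\le CL\cdot\lambda e^{\theta u}\bar F(u)=Ce^{\theta u}.$$

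Summing over scales, types and levels, we obtain

$$\mathbb E^x\max\exp\Big(\theta\sum q_j+\tfrac14\sum\psi_j-\sum\ell_j/L\Big)\le4^k\sqrt n\,\big\langle\sqrt\phi,H^{k-1}\sqrt\phi\big\rangle\le n^2C^ke^{\theta uk/2}.$$

Since $\sum\ell_j/L\le p$, Markov's inequality proves (2.5).

*Proof of (i).* Take an optimal partition with exactly $k$ blocks. Write $G_j=G(B_j)$ and $e_j=(G_j-a(\ell_j))_+$. Disjoint blocks have different types, so $\sum e_j\le\Sigma$. At most $n/N$ blocks are longer than $N$. Thus $V_k\le\sum q_j+k+\Sigma+o(p)$ on $\Omega$. Together with (2.4) and (2.5), this gives

$$V_k=ku/2+O_P(p),\qquad\sum\psi_j=O_P(p).$$

Consequently there are four consecutive blocks, none longer than $N$, for which the $\psi_j$ and $e_j$ are all $O_P(1)$. Number them $1,2,3,4$. We have

$$G_j\le u+e_j,\qquad\min(G_j,G_{j+1})\le3\psi_j+e_j+e_{j+1}.$$

If $G_2\ge G_3$, then $G_1+G_2+G_3\le u+O_P(1)$. Otherwise the same bound holds for $G_2+G_3+G_4$. Merging the three blocks shows that $V_{k-2}\ge V_k-u-O_P(1)$.

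*Proof of (ii).* The number of $i$ with $\epsilon_i^2\ge u-\sqrt\lambda$ is binomial with mean at least $p\lambda^{-C}e^{\sqrt\lambda/2}$, so whp it exceeds $2pv$. In any partition into at most $2p$ blocks, one such $i$ then lies in a block of length at least $v$. By (2.2) and Lemma 2.2(ii), cutting it out gains at least $\epsilon_i^2-C\sqrt\lambda$. This is the first assertion.

Also, whp every block of length $N$ contains an $i$ with $\epsilon_i^2\ge1.25\lambda$. A longer block in a partition attaining $V_k$ would give $V_{k+2}-V_k\ge1.25\lambda-C\sqrt\lambda$. For $k=p$ and $k=p-3$, this is excluded whp by (i) and (2.3). □

We also need the value of an odd number of cuts, and a way to force a given block into $\hat\pi$. Let $I$ be a block of length $d$ or $d+1$, at distance more than $w$ from both ends, and put $z=\epsilon1_I$.

- $I$ is a *pulse of level $t$* if the $\epsilon_i$, $i\in I$, alternate in sign, each satisfies $\epsilon_i^2\ge t/(2|I|)$, and $t\le|z|^2\le t+1$. For $t\ge1$ this has probability of order $t^{|I|/2-1}e^{-t/2}$.
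- $I$ is *quiet* if $|\Pi_B(\epsilon-z)|^2\le\sqrt\lambda$ for every block $B$ meeting $I^+$.

Given the design, these two events are independent. The blocks meeting $I^+$ have at most $Cw\lambda$ types, and $|z|^2$ is $\chi^2_{|I|}$. So Lemma 2.3(i) and the triangle inequality give, uniformly,

$$\mathbb P^x(I\text{ is not quiet})=o(1).\tag{2.7}$$

Put $\gamma=1/(8(d+1))$.

LEMMA 2.6 *(i) Whp, $V_p-V_{p-3}\ge(1+\gamma/2)u$ and $V_p-V_{p-1}\ge\gamma u/2$.*

*(ii) For each $\delta>0$ there is an $A>0$ such that, with probability at least $1-\delta-o(1)$, every quiet pulse of length $d$ and level $u+A$ is a block of $\hat\pi$.*

PROOF: A pulse of level $t$ satisfies

$$|\Pi_Bz|^2\le(1-\gamma)t+1\quad\text{for every block }B,\text{ unless }B=I\text{ and }|I|=d.\tag{2.8}$$

Indeed, let $s^2=t/(8|I|)\ge\gamma t$, and suppose that $z$ is at distance less than $s$ from $\mathcal P_B$. Then $I\subset B$, and the approximating polynomial $f$ alternates in sign on $I$ with $|f(x_i)|>s$. This is impossible if $|I|=d+1$. If $|I|=d$, all $m$ zeros of $f$ lie between the points of $I$. Then $|f|>s$ beyond these points, which forces $B=I$.

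We now work on $\Omega$ and the event of Proposition 2.5(ii). Let $I$ be a quiet pulse of level $t\le(1+\gamma)u$, let $k\in\{p-3,p\}$, and suppose that $j+1$ blocks of a partition attaining $V_k$ meet $I^+$. Each of them has $G(B)\le|\Pi_Bz|^2+C\lambda^{3/4}$. The first and last either miss $I$ or have length at least $w$. For these two, $|\Pi_Bz|=o(1)$ by inequality (A.1) of the Appendix. Merging the $j+1$ blocks therefore loses at most

$$X+C(j+1)\lambda^{3/4},\qquad X=\sum_{\text{inner }B}|\Pi_Bz|^2\le t+1.\tag{2.9}$$

The loss is at least $V_k-V_{k-j}\ge\lfloor j/2\rfloor(u-C\sqrt\lambda)$, so $j\le3$. Note that $X=0$ if $j\le1$. The merged block has length between $w$ and $3N$. By (2.2) and Lemma 2.2(ii), cutting $I$ out of it gains at least $t-o(1)$.

(i) Take $|I|=d+1$, $t=(1+\gamma)u$ and $k=p-3$. Among $cn$ disjoint blocks, the number of pulses is binomial with mean at least $n^{1-0.6(1+\gamma)-o(1)}\to\infty$. By (2.7) and Markov's inequality, whp one of them is quiet. Up to terms $o(\lambda)$, there are three cases.

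- If $j\le1$, merge and then cut out $I$ with three cuts. This gives $V_{k+3}\ge V_k+(1+\gamma)u$.
- If $j=2$, then $X\le u$ by (2.8). The same operation gives $V_{k+1}\ge V_k+\gamma u$, and two more cuts add $u$.
- If $j=3$, then $V_{k-3}\ge V_k-(1+\gamma)u$, and six more cuts add $3u$.

In each case $V_p-V_{p-3}\ge(1+\gamma)u-o(\lambda)$. Subtracting $V_{p-1}-V_{p-3}\le u+O_P(1)$ gives the second assertion.

(ii) Choose $A$ so that $V_{p+2}-V_p\le u+A-1$ with probability at least $1-\delta$. Take $k=p$ and $t=u+A$. If $j=0$, cutting out $I$ contradicts this inequality. The cases $j=1$ and $j=3$ are excluded by (2.9) and (i). So $j=2$ and $X\ge u-o(\lambda)$. By (2.8), the inner block is $I$. □

### 2.3. The shapes that are selected

Under (1.2), let $\Omega_1$ be the intersection of $\Omega$ with the events in Proposition 2.5(ii) and Lemma 2.6(i). A block of $\hat\pi$ is *isolated* if it has two neighbours, both of length at least $w$.

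A *window* is a block of the form $\{sv+1,\dots,(s+3)v\}$. Assign to each minimal block $I$ at distance at least $w/2$ from the ends a window $W\supset I$, and put

$$Z_I=K_I\big(1+(\lambda D_I/D_W)^{1/2}\big).$$

Define $Z_I^\circ$ likewise from $K_I^\circ$. The two factors are independent, and the second has bounded mean. So Lemma 2.4 gives, for all $t>0$,

$$\mathbb P(Z_I>t)\le Ct^{-1}\log^{m-1}(2+t).\tag{2.10}$$

For $m\ge2$, the same holds for $Z_I^\circ$ with exponent $m-2$.

LEMMA 2.7 *(i) Under (1.1), for $d\le\ell<v$,*
$$\sum_{|I|=\ell}\mathbb P(I\in\hat\pi,\ K_I>t,\ \Omega)\le Cwp\,\max_{|I|=\ell}\mathbb P(K_I>t).$$

*(ii) Under (1.2), if $|I|<w$ and $I$ is at distance more than $2w$ from the ends, then*
$$\mathbb P^x(I\in\hat\pi\text{ is not isolated},\ \Omega_1)\le pn^{-1-c}.$$

*(iii) Under (1.2),*
$$\sum_{|I|=d}\mathbb P(I\in\hat\pi\text{ is isolated},\ Z_I>t,\ \Omega_1)\le C\frac p\lambda\max_I\mathbb P(Z_I>t),$$
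*and likewise for $Z_I^\circ$.*

PROOF: (i) Fix $I$, and consider partitions into at most $p$ blocks. Let $U^1$ be the largest total gain of the other blocks, among partitions having $I$ as a block. Let $U^0$ be the largest gain among partitions that do not cut $I^+$, computed after the replacement in Lemma 2.2(iii) with $S=I$.

Put $\sigma=\sum_{i\in I}\epsilon_i$, $G'=G(I)-\sigma^2/\ell$ and $T=U^0-U^1-\sigma^2/\ell$. Then $T$ depends only on $\sigma$ and the observations outside $I$. Given these and the whole design, $G'$ is $\chi_m^2$. Hence $T$, $G'$ and $K_I$ are independent.

On $\Omega$, the event $I\in\hat\pi$ implies $G'\ge T-1$, while $G'\ge T+1$ implies that $\hat\pi$ cuts $I^+$. As $\mathbb P(G'\ge T-1)\le C\,\mathbb P(G'\ge T+1)$, we get

$$\mathbb P(I\in\hat\pi,K_I>t,\Omega)\le C\,\mathbb P(K_I>t)\big(\mathbb P(\hat\pi\text{ cuts }I^+)+n^{-5}\big).$$

Now sum over $I$. Each cut is counted at most $Cw$ times.

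(ii) On the event in question, $I$ has a neighbour $J$ with $|J|<w$, and $I\cup J$ has neighbours $B$ and $B'$. Merging the four blocks and using Lemma 2.6(i), we find

$$G(B)+G(I)+G(J)+G(B')\ge(1+\gamma/2)u-1.$$

Fix one of the at most $2w$ possible $J$, and maximize over $B$ and $B'$. The four terms are then independent under $\mathbb P^x$. Each is bounded by a maximum of at most $C\lambda$ variables $M(Q)$. By Lemma 2.3(i), its moment generating function at a fixed $s<\frac12$ is at most $\lambda^C$. Take $s(1+\gamma/2)=\frac12+\frac\gamma8$. The probability is then at most $\lambda^Ce^{-u/2-\gamma u/8}\le pn^{-1-c}$.

(iii) Fix a window $W$. We define two quantities that depend only on the observations outside $W$.

- $U^1$ is the largest gain of a partition of the complement of $W$ into at most $p-1$ blocks of length at most $N$, such that $W$ has an adjacent block of length at least $w/2$ on each side.
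- $U^0$ is the largest gain, computed after deleting the observations in $W$, of a partition of $\{1,\dots,n\}$ into at most $p$ blocks of length at most $2N$ that does not cut $W^+$.

An empty maximum is $-\infty$. Put $T_W=\max(U^0-U^1,\gamma u/2)$.

Suppose that $\Omega_1$ occurs and that $I\subset W$ is an isolated minimal block of $\hat\pi$. Lemma 2.2(iii) gives $U^0-o(1)\le V_p\le U^1+G(I)+o(1)$. Merging $I$ with a neighbour gives $G(I)\ge V_p-V_{p-1}-o(1)$. Hence $G(I)\ge T_W-1$. For the window assigned to $I$, the variables $G(I)=\sum_{i\in I}\epsilon_i^2$, $Z_I$ and $T_W$ are independent. The sum in (iii) is therefore at most

$$3v\,\max_I\mathbb P(Z_I>t)\sum_W\mathbb E\bar F(T_W-1).\tag{2.11}$$

The variable $M^*(W)$ depends only on the shape of $W$ and its errors, so it too is independent of $T_W$. Averaging Lemma 2.3(ii) over regular designs bounds its unconditional tail, and yields

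$$\mathbb E\bar F(T_W-1)\le C\lambda^{-2}\,\mathbb P(M^*(W)\ge T_W+1).\tag{2.12}$$

Let $\tilde\pi$ be a best partition into at most $p$ blocks of length at most $2N$. Suppose that $\Omega$ occurs and $M^*(W)\ge T_W+1$. Take the partition attaining $U^1$, add the block attaining $M^*(W)$, and extend the two adjacent blocks to meet it. The result has gain at least $U^0+1-o(1)$. So $\tilde\pi$ cuts $W^+$.

A given cut lies in $W^+$ for at most $Cw$ windows. Each has $M^*(W)\ge\gamma u/2$ with probability at most $n^{-c}$, and disjoint windows are independent given the design. Hence there is a constant $C$ such that, outside an event of probability $n^{-5}$, no cut lies in $W^+$ for more than $C$ windows with $M^*(W)\ge\gamma u/2$. Since $\tilde\pi$ has fewer than $p$ cuts,

$$\sum_W\mathbb P(M^*(W)\ge T_W+1)\le Cp.$$

Combine this with (2.11) and (2.12). □

### 2.4. Proof of the main theorem

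We use the following summation rule. Let $1\le\alpha<2$, $b\ge0$ and $R\to\infty$. For nonnegative random variables $Y_i$,

$$\sum_i\mathbb P(Y_i>t)\le Rt^{-\alpha}\log^b(2+t)\ \text{ for all }t>0\quad\Longrightarrow\quad\sum_iY_i^2=O_P\big((R\log^bR)^{2/\alpha}\big).\tag{2.13}$$

Indeed, for fixed $A\ge1$ and $s=A(R\log^bR)^{1/\alpha}$, we have $\mathbb P(\max Y_i>s)\le CA^{-\alpha}$ for large $R$. Integrating the tails gives $\mathbb E\sum\min(Y_i,s)^2\le Cs^2$.

PROOF OF THEOREM 1.2: Call a block *long* if its length is at least $v$, and *short* otherwise. On $\Omega$, a short block $I\in\hat\pi$ satisfies $|\hat f_I-g_0(x_{\min I})|_I\le C\sqrt\lambda$. Since $K_I\ge v^{-1/2}$, its cell contributes to $\|\hat g_n-g_0\|^2$ at most

$$C\lambda D_IK_I^2\le C\lambda^2K_I^2/n.\tag{2.14}$$

*Part (i).* By Lemmas 2.4 and 2.7(i) and by (2.13), the short blocks contribute $O_P(\lambda^Cp^2/n)=o_P(1)$.

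Compare $\hat\pi$ with a partition into $p$ nearly equal blocks, for which $\sum|r_B|^2\le Cn/p^2$. Lemma 2.2(i) gives

$$\frac1n\sum_i(\hat g_n-g_0)^2(x_i)=\frac1n\sum_{B\in\hat\pi}\big(G(B)+|r_B|^2\big)\le C\big(p\lambda/n+p^{-2}\big)\to0.$$

On the cell of a long block, $h_B^2$ has bounded supremum and bounded variation, by Lemma 2.2(ii). Its empirical and theoretical integrals over the cell therefore differ by at most $C$ times the Kolmogorov distance between the empirical and uniform distributions. The sum of these differences is $O_P(p/\sqrt n)=o_P(1)$.

*Part (ii), upper bounds.* On $\Omega_1$, we divide the blocks of $\hat\pi$ into four groups.

1. Long blocks contribute at most $C((N/n)^2+p\lambda/n)$, by Lemma 2.2(ii).
2. Short blocks that are not minimal contribute $O_P(\lambda^Cp^{2/\alpha}/n)$, with $\alpha=1+1/(2m)$. This follows from Lemmas 2.4 and 2.7(i), (2.13) and (2.14).
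3. Minimal blocks that are not isolated contribute $O_P(\lambda^C(w+pn^{-c})^2/n)$. Here we use Lemma 2.7(ii), and bound the selection probability by one for the $O(w)$ positions near the ends.
4. Isolated minimal blocks contribute at most $C(\lambda/n)\sum Z_I^2$, because $D_W\le C\lambda/n$.

The first three contributions are $O_P(n^{-c}\rho_n^2)$. By Lemma 2.7(iii), (2.10) and (2.13), the fourth is

$$O_P\Big(\frac\lambda n\,\big(p\lambda^{m-2}\big)^2\Big)=O_P(\rho_n^2).$$

Under the span rule and a regular design, the cell of an isolated minimal block is the convex hull of its points. For $m\ge2$ we may then use $Z_I^\circ$, and obtain $O_P(\rho_n^2/\lambda^2)$.

*Part (ii), lower bounds.* We treat a fixed rule, with $b=m-1$, together with an arbitrary placement for $m\ge2$, with $b=m-2$. Given $\delta>0$, take $A$ from Lemma 2.6(ii). Let $\tau=\zeta p\lambda^{b-1}$, where $\zeta>0$ is a small constant.

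Condition on the design points whose indices are multiples of $d+1$. The minimal blocks between them have independent shapes. By the exponential representation of spacings, whp at least $cn$ of these blocks have $D_I\ge1/n$ and lie at distance more than $w$ from the ends. Call such a block *bad* if it is a pulse of level $u+A$ and

- in the first case, its shape lies in $[\frac12,1]$ and $\Lambda_I>\tau$;
- in the second case, its shape has span at least $\frac12$ and $\Lambda_I^\circ>\tau$.

Shrinking a shape increases $\Lambda_I$, and $\Lambda_I^\circ$ is independent of the span. So by Lemma 2.4 the condition on the shape has probability of order $\tau^{-1}\lambda^b$. The number of bad blocks is thus conditionally binomial, with mean of order

$$n\bar F(u+A)\,\tau^{-1}\lambda^b\asymp e^{-A/2}/\zeta.$$

For small $\zeta$, a bad block exists with probability at least $1-\delta-o(1)$. By (2.7), whp all bad blocks are quiet. Hence $\hat\pi$ contains a bad block $I$ with probability at least $1-2\delta-o(1)$.

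The polynomial $f=\hat f_I-g_0(x_{\min I})$ takes alternating values of size at least $c\sqrt\lambda$ on $I$. All terms in its leading coefficient $\sum_if(x_i)/\prod_{j\ne i}(x_i-x_j)$ therefore have the same sign.

In the first case, this coefficient has size at least $c\sqrt\lambda\,\tau D_I^{-m}$, and the cell has length at least $(1-\kappa)D_I/2$. In the second case the same bound on the coefficient holds, and the cell has length at least $D_I/2$. A monic polynomial of degree $m$ has $L^2$-norm at least $c\Delta^{m+1/2}$ on an interval of length $\Delta$. Since $g_0$ varies by $O(\lambda/n)$ on the cell,

$$\|\hat g_n-g_0\|\ge c\tau(\lambda/n)^{1/2}=c\zeta\,p\lambda^{b-1/2}n^{-1/2}.$$

This is $c\zeta\rho_n$ in the first case and $c\zeta\rho_n/\lambda$ in the second.

*Part (iii).* Let $p\ge n^{1-\eta}$ with $\eta<\frac12$, and put $k=p+3$. There are at most $(en/k)^k$ partitions into $k$ blocks. For each, $\sum G(B)$ is stochastically at most $\chi^2_{dk}$. A Chernoff bound shows that whp all of them have $\sum G(B)\le k(4\eta\lambda+C)$. In an optimal one, merge the four consecutive blocks with the smallest total $G$, among quadruples with no block longer than $N$. This gives

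$$V_{p+3}-V_p\le17\eta\lambda\quad\text{whp}.\tag{2.15}$$

Divide the indices into groups of $2d+1$, ignoring a remainder. Call the centre $i$ of a group a *candidate* if

- the other $2d$ design points of the group have successive differences in $[1/n,2/n]$, and their errors lie in $[-1,1]$;
- $\epsilon_i\ge(\lambda/5)^{1/2}$;
- $x_i$ is within $n^{-8/5}$ of $x_{i-1}$ or of $x_{i+1}$.

Whp at least $cn$ groups satisfy the first condition. Given the non-central observations, these groups satisfy the other two independently, with probability at least $cn^{-7/10}\lambda^{-1/2}$. So the number of candidates tends to infinity in probability.

Suppose that a candidate $i$ lies in a non-minimal block $B\in\hat\pi$. Choose a block $S\subset B$ of length $d+1$ containing $i$. Lagrange's formula gives $|f(x_i)|\le C\max_{j\in S\setminus\{i\}}|f(x_j)|$ for all $f$. Applied to $f=\hat f_B-g_0(x_i)$, this shows that (2.2) is at least $c_m\lambda$, with $c_m>0$ depending only on $m$. If $\eta<c_m/17$, this contradicts (2.15). Thus whp every candidate lies in a minimal block of $\hat\pi$.

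Now condition on all errors, on the set of candidates, and on all design points except those of the candidates. Among partitions into $p$ blocks that put every candidate in a minimal block, the residual sums of squares are then fixed. Choose a best one, $\pi'$, if there is any. By Lemma 2.1, whp $\pi'=\hat\pi$.

Under this conditioning, each candidate is close to its left or right neighbour with equal probability, independently of the others. Its block in $\pi'$ contains at least one of these neighbours. So whp some candidate shares its block $I\in\hat\pi$ with its close neighbour.

For this block, $|\hat f_I'|\ge n^{8/5}$ somewhere in the cell. The cell has length $\Delta\ge c/n$ under a fixed rule, and under any placement if $m\ge2$. By equivalence of norms on polynomials,

$$\int_{\text{cell}}\hat f_I^2\ge c\Delta^3\sup_{\text{cell}}|\hat f_I'|^2\ge cn^{1/5}.$$

Since $g_0$ is bounded, the error tends to infinity. □

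REMARK: The proof uses both the normality of the errors and the uniformity of the design. We make no claim for other distributions, or about almost sure convergence.

## 3. Some applications

### 3.1. The residual sum of squares

Proposition 2.5(i) and (2.3) describe, to second order, how much of the noise is absorbed by the fit.

COROLLARY 3.1 *In the model of Section 1, under (1.2),*

$$\sum_i(y_i-\hat g_n(x_i))^2=\sum_i\epsilon_i^2-p_n\Big(\log\frac n{p_n}+\frac{m+1}2\log\log n+O_P(1)\Big).$$

In particular, the residual mean square tends to the error variance on both sides of the threshold. It gives no warning of the inconsistency.

### 3.2. Piecewise linear regression

A straight line cannot overshoot between its own design points. For $m=1$, the placement of the break-points therefore matters much more. A fixed rule fails unless $p_n=o(\sqrt{n\log n})$, whereas the span rule allows any power of $n$ below the first.

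COROLLARY 3.2 *In the model of Section 1, let $m=1$, $p_n\to\infty$ and $p_n\le n^\beta$ for some $\beta<1$. Then the span rule gives a consistent estimator.*

PROOF: By Theorem 1.2(i) we may assume (1.2), and work on $\Omega_1$. Long blocks contribute $o(1)$, as before. On the convex hull of a short block we have $|h_I|\le C\sqrt\lambda$, so these hulls contribute $O(p\lambda^2/n)$. On $[0,x_1]$ and $[x_n,1]$ the error is $O_P(\sqrt\lambda)$, because ratios of adjacent spacings are $O_P(1)$. These two intervals are thus negligible.

Suppose that the gap $(x_i,x_{i+1})$ is given to a short block $I$. The neighbour across the gap has smaller span, so $I$ is not isolated. Also, the span of $I$ is at least as large as both spacings adjacent to the gap. On the gap, therefore, $|h_I|\le C\sqrt\lambda(1+R_i)$, where

$$R_i=\frac{x_{i+1}-x_i}{\max(x_i-x_{i-1},\,x_{i+2}-x_{i+1})},\qquad\mathbb P(R_i>t)\le Ct^{-2}.$$

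This ratio also appears in JOSHI, VARDI AND SREBRO (2023). Whp all $R_i$ are at most $n$, and $\mathbb E\min(R_i,n)^2\le C\lambda$. By Lemma 2.7(ii), all but $O(w)$ gaps are given to a short block, on $\Omega_1$, with $\mathbb P^x$-probability at most $2vp/n$. So the gaps contribute $O_P(\lambda^Cp/n)=o_P(1)$. □

We have not determined the exact threshold for the span rule when $m=1$.

## REFERENCES

[1] BINEV, P., A. COHEN, W. DAHMEN and R. DEVORE (2007). Universal algorithms for learning theory. Part II: piecewise polynomial functions. *Constr. Approx.* 26, 127-152.

[2] COHEN, A., M.A. DAVENPORT and D. LEVIATAN (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13, 819-834.

[3] GEER, S.A. VAN DE (1986). *A new approach to least squares estimation, with applications.* Report MS-R8602, CWI, Amsterdam. Journal version: *Ann. Statist.* 15 (1987), 587-602. Our numbering refers to the report.

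[4] GEER, S. VAN DE and M. WEGKAMP (1996). Consistency for the least squares estimator in nonparametric regression. *Ann. Statist.* 24, 2513-2523.

[5] GYÖRFI, L., M. KOHLER, A. KRZYŻAK and H. WALK (2002). *A distribution-free theory of nonparametric regression.* Springer, New York.

[6] JOSHI, N., G. VARDI and N. SREBRO (2023). Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.

[7] KABLUCHKO, Z. (2007). Extreme-value analysis of standardized Gaussian increments. arXiv:0706.1849.

[8] SHEN, Y., Q. HAN and F. HAN (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

[9] SIEGMUND, D. and E.S. VENKATRAMAN (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* 23, 255-271.

## Appendix

PROOF OF LEMMA 2.1: Given the design, a nonzero quadratic form in $y$ is almost surely nonzero. So, almost surely, removing an end index from any block longer than $d$ strictly lowers its residual sum of squares.

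Allow empty blocks, so that there are exactly $p$. If one block is shorter than $d$, another is longer than $d$, because $pd\le n$. Choose such a pair with only minimal blocks between them, and shift the intervening cuts by one index towards the longer block. The residual sum of squares strictly decreases. Hence all blocks of an optimal partition have length at least $d$.

For such partitions, the space $\bigoplus_B\mathcal P_B$ determines the partition. Indeed, $d+1$ consecutive coordinates satisfy a linear relation on this space exactly when they lie in one block. This identifies the blocks longer than $d$, and the remaining runs split uniquely into minimal blocks. Different partitions thus give different quadratic forms, and ties have probability zero. □

PROOF OF LEMMA 2.2: For large $C_0$, binomial tail bounds show that the design is regular with probability at least $1-n^{-6}$. For a regular design,

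$$\sup_{\bar{B'}}f^2\le C|f|_B^2/|B|\qquad\text{if }B\subset B',\ |B|\ge v,\ |B'|\le3|B|.\tag{A.1}$$

To see this, let $q=\lfloor|B|/d\rfloor$. The block $B$ contains $q$ disjoint arithmetic progressions of $d$ indices with step $q$. The design points of each are separated by at least $q/(2n)$. Apply Lagrange's formula to each progression and average.

Let $\Omega$ be the event that the design is regular and that, for all $B$,

$$G(B)\le C\lambda,\qquad|\langle\epsilon,r_B\rangle|\le C\sqrt\lambda\,|r_B|.$$

A union bound gives the required probability. On $\Omega$ we also have $\epsilon_i^2=G(\{i\})\le C\lambda$.

Part (i) follows from

$$\Gamma(B)=G(B)-2\langle\epsilon,r_B\rangle-|r_B|^2,\qquad|r_B|^2\le C|B|(|B|+\lambda)^2/n^2.$$

The last bound is $O(n^{-0.05})$ when $|B|\le4N$.

For (ii), the polynomial $f=\hat f_B-g_0(x_{\min B})$ satisfies $|f|_B\le C\sqrt\lambda+C|B|^{3/2}/n$. Apply (A.1), and then Markov's inequality $\sup_{\bar B}|f'|\le CD_B^{-1}\sup_{\bar B}|f|$.

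For (iii), let $h=f-g_0$ and $s=|f-\hat f_B|_B$. The expression maximized in (2.1) equals $\Gamma(B)-s^2$. It therefore suffices to show that each modification changes it by $o(1)(1+s^2)$, uniformly in $f$.

As in (ii), on $\bar B$ we have $|h|\le C(1+s)$, and $h$ has Lipschitz constant at most $C(1+s)n/|B|$. The replacement thus moves each $h(x_i)$, $i\in S$, by at most $C(1+s)\lambda/w$. It changes the expression by at most $C\lambda^{5/2}(1+s)^2/w$.

If $|B|\le2N$, then (ii) and (A.1) give $|h|\le C\lambda^{-7/2}(1+s)$. The terms with $i\in S$ then total at most $C\lambda^{-2}(1+s)^2$ in absolute value. □

PROOF OF LEMMA 2.3: (i) The first bound is a union bound, and it implies the second when $t\ge\ell$. So let $\ell\ge v$ and $1\le t<\ell$. Divide the possible left ends and right ends into runs of at most $\lceil\ell/t\rceil$ indices, giving $O(t^2)$ pairs of runs. Fix one pair.

Stop at the first right end for which some block $B$ of type $Q$, with ends in these runs, has $G(B)\ge t$. There is then an $f$, determined by the errors seen so far, with $|f|_B=1$ and $\sum_Bf(x_i)\epsilon_i\ge\sqrt t$. Extend $B$ to the end of the right run. With conditional probability at least $\frac12$ the sum does not decrease. By (A.1), the squared norm of $f$ grows by a factor at most $1+C/t$. So the extended block has $G\ge t/(1+C/t)$.

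Repeat the argument from right to left, for the blocks of length at least $\ell$ that start in the left run and end at the end of the right run. It shows that the probability for this pair is at most

$$4\bar F\big(t/(1+C/t)^2\big)\le C\bar F(t).$$

(ii) Consider the $v^2$ blocks $J$ that start in the first third of $W$ and end in the last third. Let $\mathcal U_J$ be the set of unit vectors in $\mathcal P_J$ whose coordinates on $J$ are all at least $1/(4\sqrt v)$. By (A.1), it contains a spherical cap of fixed radius about the constant direction. The event

$$E_J=\{t\le G(J)\le t+1,\ \Pi_J\epsilon/|\Pi_J\epsilon|\in\mathcal U_J\}$$

therefore has probability at least $c\bar F(t)$.

Let $|J\triangle J'|=s\ge1$. Vectors in $\mathcal U_J$ and $\mathcal U_{J'}$ have inner product at most $1-s/(32v)$. So on $E_J\cap E_{J'}$,

$$|\Pi_{J'}(1-\Pi_J)\epsilon|\ge\sqrt t-\sqrt{t+1}\,\big(1-s/(32v)\big)\ge(cs-C)/\sqrt\lambda.$$

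The vector on the left is independent of $\Pi_J\epsilon$. The operator $\Pi_{J'}(1-\Pi_J)$ has rank at most $d$. Its norm is at most $C(s/\lambda)^{1/2}$, because $|f1_{J'}-f1_J|^2\le C(s/v)|f|_{J'}^2$ by (A.1). Hence $\mathbb P^x(E_{J'}\mid E_J)\le Ce^{-cs}$.

For given $J$ and $s$ there are at most $4s$ choices of $J'$. Thus $X=\sum_J1_{E_J}$ satisfies $\mathbb E^xX^2\le C\,\mathbb E^xX$. By the Cauchy–Schwarz inequality, $\mathbb P^x(X>0)\ge c\,\mathbb E^xX\ge c\lambda^2\bar F(t)$. □

PROOF OF LEMMA 2.4: A product of $b\ge1$ independent uniform variables is below $1/t$ with probability $t^{-1}\sum_{j<b}(\log t)^j/j!$. Regard the shape as an unordered uniform sample. Given $\xi_i$, the $m$ distances $|\xi_i-\xi_j|$ are independent, with distribution functions between $s$ and $2s$ on $[0,1]$. This gives both bounds for $\Lambda_I$.

After its convex hull is rescaled, the configuration consists of $0$, $1$ and $m-1$ independent uniform points. Each end point gives a product of $m-1$ uniform variables. An interior point $\xi$ gives the factor $\xi(1-\xi)\ge\frac12\min(\xi,1-\xi)$, times $m-2$ conditionally independent distances. This gives both bounds for $\Lambda_I^\circ$.

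Adding points to a shape only decreases $K_I$. For the last assertion we may therefore take $d+1$ independent uniform points. If $K_I>t$, every subset of $d$ points has $\Lambda>t$. In particular, some two points are within $(d/t)^{1/m}$ of each other. Remove one of them. The remaining $d$ points have $\Lambda>t$, and the removed point lies within $(d/t)^{1/m}$ of one of them. By independence and a union bound over the removed point,

$$\mathbb P(K_I>t)\le Ct^{-1/m}\cdot t^{-1}(\log t)^{m-1}\le Ct^{-1-1/(2m)}.\qquad\square$$
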